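# Optimal Decision-Making under Agents with Persistent Improvement and Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a decision-maker who wants to accept only qualified agents, when agents improve gradually, discount late rewards, and can inflate their scores. Xie, Tan, and Zhang (2024) analyzed fixed thresholds under a known improvement dynamic. They left open imperfect information and general dynamics. We solve the decision-maker's problem over all randomized and history-dependent policies, with no knowledge of how agents improve.

The solution is an *account policy*. It credits reported progress above the qualification standard at the price of faking that progress, pays interest, and lets the agent exchange her balance for acceptance at fair odds. Under this policy no agent gains by manipulating, even if manipulation is cheap and undetectable. It gives every agent at least the utility of any other policy that keeps out pure manipulators. For deterministic dynamics, it also induces every agent to qualify whom any such policy could induce. For the dynamics of Xie et al., we characterize who improves and determine the cost of manipulation exactly in the limit of patient agents.

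## 1 Introduction

Credit scores, exam results and performance reviews all respond to two kinds of effort. A person can become more qualified, which takes time. She can also make herself look more qualified, which is often faster and cheaper. A central goal of strategic classification is to design decisions that encourage the first kind of effort without rewarding the second.

Xie, Tan, and Zhang (2024) studied this goal when improvement is *persistent* and *delayed*. In their model, an initial investment raises an agent's score over many rounds, and acceptance loses value while she waits. They identify the agents who invest under a fixed threshold and optimize that threshold. They also show that manipulation disappears if it is detected with sufficiently high probability. Their analysis assumes that the decision-maker knows the agents and their dynamics, and they ask what can be done otherwise.

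Once improvement takes time, a threshold is only one of many possible policies. The decision-maker could impose waiting periods, set milestones, reject implausibly fast progress, run lotteries, or offer a menu of such schemes. Agents have more options as well. They can hide progress, fake it early and catch up later, or manipulate only after bad luck. One might expect the best policy to depend in detail on the agents' learning curves and costs.

We show that one explicit policy is best for all agents at once. It depends only on the qualification standard and on the price, durability, detection risk and discounting that apply to the most capable manipulator. The main result is the inequality

$$
\text{utility under any policy }\Pi\;\le\;\text{honest utility under the account policy}\;+\;\frac{\eta(\Pi)}{1-P}.
$$

Here $P$ is the detection probability, and $\eta(\Pi)$ is the most that an unqualified agent who cannot improve can gain from $\Pi$. If $\Pi$ keeps such agents out, the last term vanishes. The inequality allows arbitrary private dynamics, repeated investments, random learning, and any mixture of improvement and manipulation.

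The contributions are the following.

1. We formulate the game for general dynamics and policies, and define the account policy (Sec. 3).
2. We characterize an honest agent's reward and effort under this policy for the dynamics of Xie et al. (Sec. 4).
3. We prove that the account policy makes honesty optimal, and that it is optimal for every agent among policies without false positives. For deterministic dynamics it maximizes total improvement up to the standard, whatever the population distribution (Sec. 5).
4. We find the constant that replaces the improvement threshold $0.3164$ of Xie et al. when manipulation must be deterred (Sec. 6).
5. We show that forgetful agents impose the same constraint on the decision-maker as agents who cannot improve (Sec. 7).

All proofs are in App. A.

## 2 Related Work

### 2.1 Strategic Manipulation

Hardt et al. (2016) formulated strategic classification as a Stackelberg game, and Braverman and Garg (2020) studied randomized classifiers. Perez-Richet and Skreta (2022; working paper) designed static falsification-proof rules, in which the approval probability increases with the score at a rate set by the falsification cost. The one-round case of our policy is a rule of this kind.

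Ebrahimi and Franceschetti (2026) use audits to deter gaming. Cetemen and Dilmé (2026) design dynamic tests under manipulation for an agent whose quality is fixed.

### 2.2 Improvement

Kleinberg and Raghavan (2020) characterize the efforts that a static evaluation can incentivize. Augias and Perez-Richet (2023) optimize static selection when agents invest. Ahmadi et al. (2022) maximize true positives subject to no false positives when agents can both game and improve. Their algorithm is optimal agent by agent for a known static instance with finitely many criteria. We adopt their requirement of no false positives.

In multi-round settings, Harris, Heidari, and Wu (2021) study sequences of linear rules, and Huang, Alkarmi, and Liu (2026a,b) study sequences of classifiers of increasing difficulty. Like Xie et al., these works fix both the dynamics and a class of policies. We fix neither.

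### 2.3 Other Agent Dynamics and Contracts

The dynamics of Xie et al. come from models of preference change (Hązła et al. 2019; Dean and Morgenstern 2022). Continuation values are a classical state variable in contracting (Spear and Srivastava 1987), and accounts have been used in dynamic auctions (Mirrokni et al. 2016).

The closest idea to ours is due to Bates et al. (2022). In hypothesis testing, they offer every contract on which a null agent at most breaks even, and they also treat multiple rounds. Our Lemma A.1 applies that principle to a manipulator. Their agents have fixed quality and cannot alter the evidence. Here quality changes, and one agent can combine real and fake progress, so excluding pure manipulators does not in general exclude false positives. The main step of our proof removes the manipulation from an arbitrary adaptive strategy while preserving its improvement.

## 3 Problem Formulation

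Scores lie in an interval $X\subseteq\mathbb R$. The decision-maker has a standard $\theta$ in the interior of $X$. An agent with true scores $x_0,x_1,\dots$ is *qualified* at round $t$ if $\max_{j\le t}x_j\ge\theta$. When scores never decrease, this means $x_t\ge\theta$.

**Agent qualification dynamics.** Each round $t=0,1,\dots$ has four steps.

1. The agent privately observes $x_t$ and possibly other signals.
2. She buys an amount $f_t\ge0$ of manipulation. Her stock becomes $b_t=\gamma b_{t-1}+f_t$, where $b_{-1}=0$ and $\gamma\in[0,1]$. She reports any $z_t\in X$ with $z_t\le x_t+b_t$, together with a message.
3. The decision-maker announces a decision $D_t\ge0$ and a reply.
4. The agent privately takes an honest action, at a present-value cost $c_t\ge0$. A free action is always available.

The law of her next score and signals may depend in any way on her past scores, signals and honest actions. Manipulation lasts one round if $\gamma=0$ and is permanent if $\gamma=1$. To avoid measurability questions, all random draws are countably supported.

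**Decision-maker's policy.** A policy $\Pi$ is any randomized rule that maps the public history of reports, messages, decisions and replies to the next decision and reply.

The sequence $(D_0,\dots,D_t)$ must belong to a given set $\mathcal D$. This set contains the empty sequence, and it is closed under appending a zero and under replacing an entry by zero. The main example is *one-time acceptance*, where $D_t\in\{0,1\}$ and at most one entry is $1$. Repeated decisions and graded rewards are also allowed.

**Agent's utility & action.** An agent's *type* $i$ specifies her initial score, dynamics, effort costs, discount factors $\delta^i_t$ and manipulation prices $p^i_t$. The type is private. A strategy $\sigma$ gives her utility

$$
u_i(\sigma,\Pi)=\mathbb E\sum_{t\ge0}\Big[\delta^i_tD_t(1-P\chi_t)-p^i_tf_t-c_t\Big].\tag{1}
$$

Here $P\in[0,1)$ is the detection probability, and $\chi_t$ indicates that $f_j>0$ for some $j\le t$. Her value is $U_i(\Pi)=\sup_\sigma u_i(\sigma,\Pi)\ge0$. A strategy is *honest* if $f_t=0$ and $z_t=x_t$ in every round.

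The decision-maker knows $\gamma$, $P$, and two positive sequences $(\delta_t)$ and $(p_t)$. These satisfy $\delta_0=1$ and $p_{t+1}\le p_t$, and $\sum_t\delta_tD_t\le K$ on $\mathcal D$ for some finite $K$. They describe the most capable manipulator, in the following sense.

**Assumption 3.1.** For every type, $\beta_t:=\delta^i_t/\delta_t$ is positive and nonincreasing, $\beta_0=1$, and $p^i_t\ge\beta_tp_t$.

For example, it suffices to know a lower bound $r$ on the agents' discount rates and a lower bound $\lambda$ on their unit cost of manipulation. Take $\delta_t=(1+r)^{-t}$. Then take $p_t=\lambda$ if manipulation costs are undiscounted, or $p_t=\lambda\delta_t$ if they are discounted.

**Stackelberg game.** The decision-maker commits to a policy, and agents then best respond. A policy is *safe* for type $i$ if $U_i(\Pi)$ equals the supremum over strategies that receive no reward before she qualifies. In particular, it is safe if one of her best responses produces no false positive.

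A *stagnant* agent has a constant score, no effort costs, and parameters $(\delta_t,p_t)$. Define the *manipulation rent*

$$
\eta(\Pi)=\sup_{x<\theta}\;U_{\text{stagnant at }x}(\Pi).
$$

A policy is safe for all stagnant agents below $\theta$ exactly when $\eta(\Pi)=0$. A decision-maker who cannot rule out such agents must meet this condition to avoid false positives.

**The account policy.** Put $w_t=p_t/(1-P)$. The policy $\Pi^*$ stores a credited margin $s_t$ and a balance $B_t$.

> **Algorithm 1: Account policy $\Pi^*$**
>
> Start with $s_{-1}=B_{-1}=0$. In round $t$:
>
> 1. Given the report $z_t$, set
> $$e_t=(z_t-\theta-\gamma s_{t-1})_+,\qquad s_t=\gamma s_{t-1}+e_t.\tag{2}$$
> 2. Make the amount $A_t=B_{t-1}+w_te_t$ available.
> 3. Let the agent name any lottery over a feasible decision $D_t$ and a new balance $B_t\ge0$ such that
> $$\mathbb E[\delta_tD_t+B_t]\le A_t.\tag{3}$$
> 4. Draw $(D_t,B_t)$ from that lottery and announce it.

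The quantity $e_t$ is what a manipulator just below $\theta$ would have to buy to keep producing these reports. No money changes hands. The balance is recorded in present value, so an unspent balance earns interest: with $\delta_t=(1+r)^{-t}$, the acceptance probability it can buy grows by a factor $1+r$ each round.

**Baseline model.** We use this name for the following special case, which corresponds to Xie et al. Let $X=[0,1]$, let acceptance be one-time, and set $\gamma=1$, $\delta^i_t=\delta_t=(1+r)^{-t}$ and $p^i_t=p_t=\lambda$, with $r>0$. An agent with $x_0>0$ invests $k\in[0,1]$ at cost $k$ at the end of round $0$. By their Lemma 3.2, her score satisfies

$$
x_t^{-2}-1=(x_0^{-2}-1)(1+k)^{-2t}.\tag{4}
$$

Their manipulation cost $(x'-x)_+$ is the case $\lambda=1$. We additionally let agents combine effort with manipulation. Their rejection of implausibly fast progress is one of the policies allowed here.

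**Objective.** Among policies with $\eta(\Pi)=0$, we seek one that is safe for every type, gives each type the largest utility, and induces as many agents as possible to qualify.

## 4 Improvement & Optimal Effort

We first describe an honest agent in the baseline model. Let

$$
w=\frac{\lambda}{1-P},\qquad a=w(1-\theta),\qquad W_t=w(x_t-\theta)_+.
$$

Thus $W_t$ is the total amount deposited by round $t$, and $a$ bounds it. Write $\tau\in\{0,1,\dots,\infty\}$ for the acceptance time, with $\delta_\infty=0$.

**Proposition 4.1 (Reward from effort).** *Let $0<x_0<\theta$ and $k>0$. The largest expected discounted reward of an honest agent under $\Pi^*$ is*

$$
R(x_0,k)=\max\Big\{\mathbb E\,\delta_\tau:\ \mathbb E[\delta_\tau\mathbf 1(\tau\le T)]\le\mathbb E\,W_{\min(\tau,T)}\ \text{ for all }T\Big\},\tag{5}
$$

*where the maximum is over distributions of $\tau$. Let $H$ be the first round with $x_t\ge\theta$, and let $L=\max_T\min(\delta_T,W_T)$. Then*

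$$
L\le R(x_0,k)\le\min(2L,\;a,\;\delta_H).\tag{6}
$$

The agent chooses her effort to maximize $R(x_0,k)-k$, where $R(x_0,0)=0$. The lower bound $L$ corresponds to a simple plan: save every deposit and stake the whole balance once. This plan earns at least half of the optimal reward.

By (4) and (5), $R$ is nondecreasing in $x_0$. The agents willing to improve are therefore those above the cutoff

$$
x^*(\theta)=\inf\{x_0\in(0,\theta):R(x_0,k)\ge k\text{ for some }k\in(0,1]\},\tag{7}
$$

where the infimum of the empty set is $\theta$.

## 5 Decision-Maker's Optimal Policy to Incentivize Improvement

We now return to arbitrary types.

**Theorem 5.1 (Optimality for every agent).** *Under Assumption 3.1, the following hold.*

1. *Let $\Pi$ be any policy, $i$ any type, and $\sigma$ any strategy with finite utility. There is an honest strategy $\sigma^*$ against $\Pi^*$ with the same joint law of true scores and honest actions, such that*
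$$
u_i(\sigma^*,\Pi^*)\ \ge\ u_i(\sigma,\Pi)-\frac{\eta(\Pi)}{1-P}+\mathbb E_{\sigma,\Pi}\sum_t(p^i_t-\beta_tp_t)f_t.\tag{8}
$$

2. *We have $\eta(\Pi^*)=0$. Under $\Pi^*$, every strategy of every type is matched or beaten by an honest one. Hence $\Pi^*$ is safe for every type.*

3. *If $\eta(\Pi)=0$, then $U_i(\Pi)\le U_i(\Pi^*)$ for every type $i$.*

The comparison policy may be designed with full knowledge of the population. Part 3 says that this knowledge cannot help any agent, as long as stagnant agents must be kept out.

Part 1 also covers policies that tolerate false positives. To give some agent $\varepsilon$ more utility than $\Pi^*$ does, a policy must leave a manipulation rent of at least $(1-P)\varepsilon$. This rate is tight. Consider the policy that accepts only in round $0$, with probability $\varepsilon$ if $z_0\ge\theta$. Its rent is $(1-P)\varepsilon$, and it gives utility $\varepsilon$ to an agent whose score is always $\theta$. That agent has value zero under $\Pi^*$.

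Safety need not rest on tie-breaking. If Algorithm 1 is run with prices $(1-\varepsilon)p_t$, then (8) shows that every strategy that manipulates with positive probability is strictly suboptimal. Each agent loses at most $\varepsilon K$, since she can scale her balances by $1-\varepsilon$ and keep each reward with probability $1-\varepsilon$.

We next turn from utility to improvement. Call a type *deterministic* if her honest actions determine her scores and signals.

**Corollary 5.2 (Largest improvement).** *Let $\eta(\Pi)=0$, and let $i$ be a deterministic type with $x_0<\theta$. Suppose some strategy with nonnegative utility against $\Pi$ qualifies her with positive probability. Then $U_i(\Pi^*)$ is the supremum over honest strategies that qualify her with probability one. If $U_i(\Pi^*)>0$, every honest best response does so.*

With ties resolved in favor of improvement, the set of agents who qualify under $\Pi^*$ contains the corresponding set for every policy with $\eta=0$. So $\Pi^*$ maximizes any nonnegatively weighted count of these agents, in every subgroup at once.

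One such count is the objective of Xie et al., which weights an improving agent by $\theta-x_0$. For baseline agents with initial density $\mu$, its optimum over all policies with $\eta=0$ is

$$
\int_{x^*(\theta)}^{\theta}(\theta-x_0)\,\mu(x_0)\,dx_0.
$$

## 6 Impact of Manipulative Behavior

Consider the baseline model, and define

$$
y(x)=\tfrac12\ln\frac{x^2}{1-x^2},\qquad C(\theta,r,x_0)=\big(y(\theta)-y(x_0)\big)\ln(1+r).
$$

Without manipulation, Xie et al. (Thm. 4.1) find that an agent improves when $C$ is below a constant, approximately $0.3164$. That constant is $m(1)$, where

$$
m(a)=\max_{0<k\le\min(a,1)}\ \ln(1+k)\,\ln(1/k).
$$

For comparison, a *stationary test* lets the agent choose one round in which to be tested. It accepts her with a probability $\varphi(z)$ that depends only on her report in that round.

**Theorem 6.1 (Who improves under manipulation).** *Let $0<x_0<\theta$ and $C=C(\theta,r,x_0)$.*

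1. *Suppose $\eta(\Pi)=0$, and some strategy with nonnegative utility against $\Pi$ invests $k>0$ with positive probability. Then $C\le m(a)$.*

2. *Under $\Pi^*$, an effort $0<k<\min(a,1)$ yields nonnegative utility whenever*
$$
C\le\ln(1+k)\ln(1/k)-\ln(1+r)\big[y(\theta+k/w)-y(\theta)+\ln(1+k)\big].\tag{9}
$$
*Consequently, $C(\theta,r,x^*(\theta))\to m(a)$ as $r\to0$.*

3. *If the policy in Part 1 is a stationary test, then $C\le a/e$.*

For patient agents, the effect of manipulation is thus summarized by one number, $a=\lambda(1-\theta)/(1-P)$. Let $k_0\approx0.318$ be the smallest maximizer in the definition of $m(1)$. If $a\ge k_0$, manipulation does not change the limiting constant. If $a<k_0$, the constant is smaller but remains positive. As $a\to0$, we have $m(a)\sim a\ln(1/a)$, which exceeds the bound for stationary tests by an unbounded factor.

For example, take $\lambda=1$, $P=0$, $\theta=0.8$ and $r=0.05$. No fixed threshold in $[0,1]$ is safe, because a stagnant agent near $\theta$ can buy her way to it at a profit. Under $\Pi^*$, condition (9) with $k=0.18$ shows that every baseline agent with $0.02\le x_0<0.8$ is willing to qualify honestly.

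## 7 Forgetting Mechanism

Stagnant agents may seem an addition to the model of Xie et al. However, their forgetting mechanism already produces the same constraint. In it, a nonnegative unit profile $q_t$ has score $x_t=q_t^\top d$ for a nonnegative unit ideal profile $d$, and

$$
q_{t+1}\ \propto\ q_t+(q_t^\top d)\big(kd+(1-k)q_0\big).\tag{10}
$$

Call an agent *forgetful* if she is a baseline agent with (10) in place of (4).

**Proposition 7.1 (Forgetting forces zero rent).** *Let $P=0$, $\lambda\le1$ and $\theta>1/2$. If $\Pi$ is safe for forgetful agents whose initial scores approach $\theta$ from below, then $\eta(\Pi)=0$.*

Suppose the population contains such agents, in any proportion. Then Theorem 5.1 and Corollary 5.2 compare $\Pi^*$ with *every* safe policy. The decision-maker does not need to know which agents forget.

## 8 Conclusions & Limitations

A decision-maker who must avoid false positives can act optimally without modeling how agents improve. It is enough to credit progress above the standard at the price of faking it, and to let agents choose when and how to spend the credit.

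The result assumes commitment, risk-neutral agents, a scalar report observed without noise, and linear manipulation costs with a known lower bound. If scores can fall, safety means that the agent has reached $\theta$ at some time. For random dynamics, we prove optimality of utility but not of the probability of qualifying. If the population is known to contain no stagnant or forgetful agents near $\theta$, a safe policy may have $\eta>0$ and do better, by at most the amount in (8). Policies that observe several skills separately remain an open problem.

## References

Ahmadi, S.; Beyhaghi, H.; Blum, A.; and Naggita, K. 2022. On classification of strategic agents who can both game and improve. arXiv:2203.00124.

Augias, V.; and Perez-Richet, E. 2023. Non-market allocation mechanisms: Optimal design and investment incentives. arXiv:2303.11805.

Bates, S.; Jordan, M. I.; Sklar, M.; and Soloff, J. A. 2022. Principal-agent hypothesis testing. arXiv:2205.06812.

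Braverman, M.; and Garg, S. 2020. The role of randomness and noise in strategic classification. arXiv:2005.08377.

Cetemen, D.; and Dilmé, F. 2026. Dynamic test design. arXiv:2610.31817.

Dean, S.; and Morgenstern, J. 2022. Preference dynamics under personalized recommendations. In *EC*.

Ebrahimi, R.; and Franceschetti, M. 2026. Strategic classification has a missing lever: Audit risk. arXiv:2609.22534.

Hardt, M.; Megiddo, N.; Papadimitriou, C.; and Wootters, M. 2016. Strategic classification. In *ITCS*.

Harris, K.; Heidari, H.; and Wu, Z. S. 2021. Stateful strategic regression. In *NeurIPS*.

Hązła, J.; Jin, Y.; Mossel, E.; and Ramnarayan, G. 2019. A geometric model of opinion polarization. arXiv:1910.05274.

Huang, Z.; Alkarmi, L.; and Liu, M. 2026a. Multi-level strategic classification: Incentivizing improvement through promotion and relegation dynamics. arXiv:2602.11439.

Huang, Z.; Alkarmi, L.; and Liu, M. 2026b. Sequential strategic classification with multi-stage selective classifiers. arXiv:2605.04202.

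Kleinberg, J.; and Raghavan, M. 2020. How do classifiers induce agents to invest effort strategically? *ACM Transactions on Economics and Computation*, 8(4).

Mirrokni, V.; Paes Leme, R.; Tang, P.; and Zuo, S. 2016. Dynamic auctions with bank accounts. In *IJCAI*.

Perez-Richet, E.; and Skreta, V. 2022. Test design under falsification. *Econometrica*, 90(3).

Perez-Richet, E.; and Skreta, V. Fraud-proof non-market allocation mechanisms. Working paper.

Spear, S. E.; and Srivastava, S. 1987. On repeated moral hazard with discounting. *Review of Economic Studies*, 54(4).

Xie, T.; Tan, X.; and Zhang, X. 2024. Algorithmic decision-making under agents with persistent improvement. arXiv:2405.01807.

## A Proofs

### A.1 Proof Details of Prop. 4.1

Write $\pi_t=\Pr(\tau=t)$ and $S_t=\Pr(\tau\ge t)$. For an honest agent, $we_t=W_t-W_{t-1}$, where $W_{-1}=0$. Hence

$$
\sum_{t\le T}S_t\,we_t=\mathbb E\,W_{\min(\tau,T)}.
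$$

**Necessity.** Multiply (3) by $\mathbf 1(\tau\ge t)$ and take expectations. Since $B_t\ge0$,

$$
\delta_t\pi_t+\mathbb E[B_t\mathbf 1(\tau\ge t+1)]\le\mathbb E[B_{t-1}\mathbf 1(\tau\ge t)]+S_t\,we_t.
$$

Summing over $t\le T$ gives the constraints in (5).

**Sufficiency.** Given a feasible distribution, put $\Delta_t=\sum_{j\le t}(S_j\,we_j-\delta_j\pi_j)\ge0$. An agent who has not yet been accepted asks for acceptance with probability $\pi_t/S_t$. She asks for balance $0$ if accepted and $\Delta_t/S_{t+1}$ otherwise. This satisfies (3), because

$$
\frac{\delta_t\pi_t+\Delta_t}{S_t}=\frac{\Delta_{t-1}}{S_t}+we_t.
$$

The feasible sequences $(\pi_t)$ form a compact set under pointwise convergence. The objective is continuous on this set because $\delta_t\to0$. So the maximum is attained.

**Bounds.** Take $\tau=T$ with probability $\min(1,W_T/\delta_T)$, and $\tau=\infty$ otherwise. This is feasible, so $R\ge L$.

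The constraints force $\tau\ge H$, which gives $R\le\delta_H$. Since $W_t\le a$, letting $T\to\infty$ in the constraints gives $R\le a$.

Finally, let $T\ge1$ be the first round with $W_T\ge\delta_T$. It exists because $x_t\to1$. The constraint at $T-1$ gives $R\le W_{T-1}+\delta_T$, and each term is at most $L$. ∎

### A.2 Proof Details of Thm. 5.1

The proof has three steps. Every policy implicitly maintains an account, whose balance is a manipulator's continuation value. Its deposits can be divided into an earned part and a bought part. An honest agent can then reproduce the earned share of each reward, and the bought share is worth no more than it cost.

Fix a policy $\Pi$. For any sequence of reports, define $e_t$ and $s_t$ by (2). A *reporting plan* chooses reports in $X$ and messages as functions of the public history, with no constraint from a true score. For a public history $h_t$ through round $t$, set

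$$
V(h_t)=\sup_{\text{reporting plans}}\ \mathbb E\Big[\sum_{j>t}(\delta_jD_j-w_je_j)\ \Big|\ h_t\Big].
$$

Let $h_{-1}$ be the empty history. Reporting $\theta$ forever makes all future $e_j$ zero, so $0\le V\le K$.

**Lemma A.1.** *For every history $h_{t-1}$ and every report and message in round $t$,*

$$
\mathbb E[\delta_tD_t+V(h_t)]\le V(h_{t-1})+w_te_t,\tag{11}
$$

*where the expectation is over the policy's response. Moreover, $V(h_{-1})\le\eta(\Pi)/(1-P)$.*

**Proof.** After $h_{t-1}$, one reporting plan sends the given report and message and then follows an $\varepsilon$-optimal plan after each response. Its value is at least $\mathbb E[\delta_tD_t+V(h_t)]-w_te_t-\varepsilon$. Letting $\varepsilon\to0$ proves (11).

For the second claim, fix a reporting plan, a horizon $N$ and a small $\varepsilon>0$. Let a stagnant agent at $\theta-\varepsilon$ buy $f_t=e_t+\varepsilon$ in each round $t\le N$. Then

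$$
b_t\ge s_t+\varepsilon\ge z_t-\theta+\varepsilon,
$$

so she can follow the plan through round $N$. Afterwards she buys nothing and reports truthfully. By (1),

$$
\eta(\Pi)\ge(1-P)\,\mathbb E\sum_{t\le N}(\delta_tD_t-w_te_t)-\varepsilon\sum_{t\le N}p_t.
$$

Let $\varepsilon\to0$ and then $N\to\infty$. Monotone convergence applies separately to the rewards, whose sum is at most $K$, and to the terms $w_te_t$. Taking the supremum over plans proves the claim. ∎

Now fix a type $i$ and a strategy $\sigma$. Along any play, let $e^0_t$ and $s^0_t$ be the quantities that (2) produces from the true scores $x_t$.

**Lemma A.2.** *There is a decomposition $e_t=e'_t+e''_t$ into nonnegative parts, determined by the play up to the report of round $t$, with the following property. For every nonnegative nonincreasing sequence $(v_j)$ and every $t$,*

$$
\sum_{j\le t}v_je'_j\le\sum_{j\le t}v_je^0_j,\qquad\sum_{j\le t}v_je''_j\le\sum_{j\le t}v_jf_j.\tag{12}
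$$

**Proof.** We have $s_t=\max(\gamma s_{t-1},\,z_t-\theta)$ and $s^0_t=\max(\gamma s^0_{t-1},\,x_t-\theta)$. Since $z_t\le x_t+b_t$ and $b_t\ge\gamma b_{t-1}$, induction gives $s_t\le s^0_t+b_t$.

Summing (2) yields

$$
\sum_{j\le t}e_j=s_t+(1-\gamma)\sum_{j<t}s_j.
$$

The same identity holds for the pairs $(e^0,s^0)$ and $(f,b)$. Therefore

$$
\sum_{j\le t}e_j\le\sum_{j\le t}e^0_j+\sum_{j\le t}f_j.\tag{13}
$$

Define recursively

$$
e''_t=\min\Big(e_t,\ \sum_{j\le t}f_j-\sum_{j<t}e''_j\Big),\qquad e'_t=e_t-e''_t.
$$

By induction, both parts are nonnegative and $\sum_{j\le t}e''_j\le\sum_{j\le t}f_j$.

We claim that $\sum_{j\le t}e'_j\le\sum_{j\le t}e^0_j$. If $e'_t>0$, then $\sum_{j\le t}e''_j=\sum_{j\le t}f_j$, and the claim follows from (13). If $e'_t=0$, it follows from the claim for the preceding round.

This proves (12) for constant weights. Summation by parts extends it to nonnegative nonincreasing weights. ∎

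**Proof of Part 1.**

*Splitting the implicit account.* Along the play of $\sigma$ against $\Pi$, put $G_t=V(h_{t-1})+w_te_t$. We divide $G_t$ into an earned part $E$, a manipulated part $M$, and an opening part $O$. Start with $V^E_{-1}=V^M_{-1}=0$ and $V^O_{-1}=V(h_{-1})$. In round $t$, define

$$
G^E_t=V^E_{t-1}+w_te'_t,\qquad G^M_t=V^M_{t-1}+w_te''_t,\qquad G^O_t=V^O_{t-1}.
$$

For $J\in\{E,M,O\}$, let

$$
\alpha^J_t=G^J_t/G_t,\qquad V^J_t=\alpha^J_t\,V(h_t).
$$

If $G_t=0$, take $\alpha^E_t=1$ and the other shares zero. By induction, the three shares are nonnegative and sum to one.

The shares are determined before the policy responds in round $t$. Let $\mathbb E_t$ denote expectation given the whole play up to that point. Multiplying (11) by $\alpha^J_t$ gives

$$
\mathbb E_t\big[\delta_t\alpha^J_tD_t+V^J_t\big]\le G^J_t.\tag{14}
$$

*Bounding the unearned shares.* Multiply (14) by $\beta_t$, take expectations, and sum over $t$. The balances $V^J_t$ are bounded and nonnegative, and $\beta_t\le\beta_{t-1}$, where $\beta_{-1}=1$. So the balance terms telescope. For $J=O$ we obtain

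$$
\mathbb E\sum_t\delta^i_t\alpha^O_tD_t\le V(h_{-1})\le\frac{\eta(\Pi)}{1-P}.\tag{15}
$$

For $J=M$, we also apply (12) with the nonincreasing weights $\beta_tw_t$:

$$
\mathbb E\sum_t\delta^i_t\alpha^M_tD_t\le\mathbb E\sum_t\beta_tw_te''_t\le\frac1{1-P}\,\mathbb E\sum_t\beta_tp_tf_t.\tag{16}
$$

The last expectation is finite, because $\sigma$ has finite utility and $\beta_tp_t\le p^i_t$.

*The honest strategy.* Against $\Pi^*$, the agent reports truthfully and buys nothing. She privately simulates a play of $\sigma$ against $\Pi$ using her real scores and signals, and she takes the honest actions prescribed in that simulation. Below, $f_t$, $D_t$, $h_t$ and the shares refer to the simulation. Define

$$
Z_t=\sum_{j\le t}w_j(e^0_j-e'_j),
$$

which is nonnegative by (12). She maintains the real balance $V^E_t+Z_t$, which is zero at $t=-1$.

Suppose she has done so through round $t-1$. Her truthful report in round $t$ makes available

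$$
V^E_{t-1}+Z_{t-1}+w_te^0_t=G^E_t+Z_t.
$$

She simulates the purchase, report and message of $\sigma$. Let $\xi_t$ be a Bernoulli variable with mean $\alpha^E_t$, conditionally independent of the response of $\Pi$. As her lottery, she names the conditional law of

$$
\big(\xi_tD_t,\ \ \alpha^E_tV(h_t)+Z_t\big).\tag{17}
$$

This lottery satisfies (3), by (14) with $J=E$. Its decisions are feasible, because the real decision sequence is the simulated one with some entries replaced by zero.

After $\Pi^*$ announces the outcome, she privately draws the response of $\Pi$ from its conditional law given that (17) equals this outcome. The simulated response therefore has its correct law given the past, and the balance invariant is preserved.

By induction, the simulation has the law of a play of $\sigma$ against $\Pi$. The resulting strategy $\sigma^*$ thus has the same law of scores and honest actions as $\sigma$, and

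$$
u_i(\sigma^*,\Pi^*)=\mathbb E\sum_t\big(\delta^i_t\alpha^E_tD_t-c_t\big).\tag{18}
$$

*Comparing utilities.* The share $\alpha^M_t$ is zero until the first purchase, so $\alpha^M_t\le\chi_t$. Hence

$$
1-P\chi_t\le1-P\alpha^M_t=\alpha^E_t+(1-P)\alpha^M_t+\alpha^O_t.
$$

Substitute this into (1), and use (15), (16) and (18):

$$
u_i(\sigma,\Pi)\le u_i(\sigma^*,\Pi^*)+\frac{\eta(\Pi)}{1-P}+\mathbb E\sum_t(\beta_tp_t-p^i_t)f_t.
$$

This is (8). ∎

**Proof of Part 2.** Consider a stagnant agent below $\theta$ who uses a strategy of finite utility against $\Pi^*$. For her, $e^0_t=0$, so Lemma A.2 gives $e_t=e''_t$. Summing (3) and applying (12),

$$
\mathbb E\sum_t\delta_tD_t\le\mathbb E\sum_tw_te_t\le\frac1{1-P}\,\mathbb E\sum_tp_tf_t.
$$

Before her first purchase, $A_t=0$ and she receives nothing. Every reward in (1) therefore carries the factor $1-P$, and her utility is at most zero. Thus $\eta(\Pi^*)=0$.

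Now apply Part 1 with $\Pi=\Pi^*$. The last term of (8) is nonnegative, so some honest strategy does at least as well as any given strategy. An honest agent has $A_t=0$ until she qualifies, so she receives no earlier reward. Hence $\Pi^*$ is safe. ∎

**Proof of Part 3.** Set $\eta(\Pi)=0$ in (8) and take the supremum over $\sigma$. ∎

### A.3 Proof Details of Corollary 5.2

Consider an honest strategy against $\Pi^*$ that has utility $u\ge0$ and qualifies with probability $q>0$. Before qualification, all decisions and balances are zero. Since the type is deterministic, the only randomness during that period is the agent's own.

She can therefore draw her whole sequence of choices before qualification in advance, from its conditional law given that she eventually qualifies. Afterwards she continues as before. This honest strategy qualifies with probability one. On plays that never qualify, the original strategy has payoff at most zero. So the new utility is at least $u/q\ge u$.

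If $U_i(\Pi^*)>0$, then by Thm. 5.1(2) there are honest strategies with positive utilities approaching this value. Each qualifies with positive probability, so the construction applies. An honest best response must also have $q=1$, since otherwise $u/q>u$.

If $U_i(\Pi^*)=0$, apply Thm. 5.1(1) to the strategy in the hypothesis. It gives an honest strategy with $u\ge0$ and $q>0$, and the construction applies again. ∎

### A.4 Proof Details of Thm. 6.1

Put $\rho=\ln(1+r)$ and $\kappa=\ln(1+k)$. Equation (4) says that $y(x_t)=y(x_0)+\kappa t$. For $k>0$, it follows that

$$
\delta_H\le e^{-C/\kappa}.\tag{19}
$$

**Part 1.** By Thm. 5.1(1), there is an honest strategy against $\Pi^*$ with nonnegative utility and the same law of effort. Its balance is zero when the effort is chosen. Its utility is therefore at most $\mathbb E[R(x_0,k)-k]$.

Since $R(x_0,0)=0$ and $\Pr(k>0)>0$, some $k>0$ has $R(x_0,k)\ge k$. By (6) and (19), this effort satisfies $k\le a$ and $C\le\kappa\ln(1/k)$. Hence $C\le m(a)$.

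**Part 2.** Since $k<a$, we have $\theta+k/w<1$. Let

$$
T=\left\lceil\frac{y(\theta+k/w)-y(x_0)}{\kappa}\right\rceil.
$$

Then $W_T\ge k$. Condition (9) gives $\rho T\le\ln(1/k)$, so $\delta_T\ge k$. By (6), $R(x_0,k)\ge k$.

For the limit, note that $C$ decreases continuously from $\infty$ to $0$ as $x_0$ increases from $0$ to $\theta$. Part 1 gives $C(\theta,r,x^*(\theta))\le m(a)$. For each fixed $0<k<\min(a,1)$, condition (9) gives

$$
\liminf_{r\to0}C(\theta,r,x^*(\theta))\ge\ln(1+k)\ln(1/k).
$$

The supremum of the right side over these $k$ is $m(a)$.

**Part 3.** We first show that $\varphi(z)\le w(z-\theta)_+$. For $z<\theta$, a stagnant agent at $z$ obtains $\varphi(z)$ in round $0$ for free, so $\varphi(z)=0$. For $z\ge\theta$, a stagnant agent at $\theta-\varepsilon$ obtains $(1-P)\varphi(z)-\lambda(z-\theta+\varepsilon)$. This is at most zero for every small $\varepsilon>0$, which proves the bound.

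Now consider a pure plan with effort $k>0$. If the agent is never tested, her utility is negative. If she is tested before qualifying, her expected reward is at most $\lambda(z-\theta)_+$. This does not exceed her manipulation cost, so her utility is again negative. If she is tested after qualifying, her expected reward is at most $a\delta_H$.

So some $k>0$ satisfies $k\le a\delta_H$. By (19),

$$
C\le\kappa\ln(a/k)\le k\ln(a/k)\le a/e.\qquad∎
$$

### A.5 Proof Details of Prop. 7.1

Fix a forgetful agent with initial score $x\in[1/2,\theta)$ for whom $\Pi$ is safe. Under (10), $q_t$ stays on the arc between $q_0$ and the direction of $kd+(1-k)q_0$. Hence $x_t\le x+g(k)$, where

$$
g(k)=\frac{k+(1-k)x}{n(k)}-x,\qquad n(k)^2=1-2k(1-k)(1-x).
$$

Differentiate, and use $x\ge1/2$ together with Bernoulli's inequality:

$$
0\le g'(k)=\frac{(1-k)(1-x^2)}{n(k)^3}\le\frac{\tfrac34(1-k)}{1-\tfrac32k(1-k)}<1.
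$$

The last inequality is equivalent to $6k^2-3k+1>0$, which holds for all $k$. Since $g(0)=0$, compactness gives a constant $\nu<1$ with $g(k)\le\nu k$ on $[0,1]$.

Let $U$ be her value. Take any strategy of utility $u$ that receives no reward before qualification. She can qualify only if $k\ge\theta-x$, and her reward is at most $1$. By Markov's inequality,

$$
u\le\Pr(k\ge\theta-x)\le\frac{\mathbb E\,k}{\theta-x}.
$$

Modify the strategy as follows. Whenever it invests $k$, she invests nothing and buys an extra $g(k)$ in round $1$. All the original reports remain feasible, since $\gamma=1$. Her rewards are unchanged, since $P=0$. She saves at least $(1-\nu)k$, since $\lambda\le1$. Therefore

$$
U\ge u+(1-\nu)\,\mathbb E\,k\ge\big(1+(1-\nu)(\theta-x)\big)u.
$$

By safety, $u$ can be taken arbitrarily close to $U$. As $0\le U\le1$, this forces $U=0$.

By choosing $k=0$, she can imitate every stagnant agent with score at most $x$. All those agents therefore have value zero. Letting $x$ approach $\theta$ gives $\eta(\Pi)=0$. ∎
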